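# The quadratic assignment problem: matching the linearization of Adams and Johnson takes Ω(n⁴) inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber and Riedl proved that the linear relaxation of Xia and Yuan for the quadratic assignment problem is weaker than that of Adams and Johnson. Hof and Walter extended the dominance to all formulations in which each constraint uses the cost variables of a single row or column. We show that the gap is unbounded and determine how many inequalities are needed to close it.

For every $n\ge200$ we construct symmetric 0/1 coefficient matrices and a family of nonnegative linear terms for which the bound of Adams and Johnson equals the optimum, which is 1. The bound of Xia and Yuan is 0. It remains 0 after adding every valid inequality whose cost variables are covered by $n/200$ rows and columns. Any $m$ further inequalities that do not depend on the linear term, in any number of new variables, raise the average bound to at most $450(m/n^4)^{1/8}$. Hence, up to a constant factor, no linearization of the same strength is smaller than that of Adams and Johnson. The same holds for every fixed level of the reformulation-linearization technique.

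**Keywords:** quadratic assignment problem · linearization · linear relaxation · extended formulation · cutting planes

## 1 The quadratic assignment problem

The quadratic assignment problem (QAP) of Koopmans and Beckmann [11] asks for a cheapest placement of $n$ facilities on $n$ locations. Write $[n]=\{1,\dots,n\}$. Let $X_n$ be the set of $n\times n$ permutation matrices and $LX_n$ the set of doubly stochastic matrices. For matrices $P=(p_{ik})$, $D=(d_{jl})$ and $C=(c_{ij})$, the problem reads

$$\min_{x\in X_n}\ \sum_{i,j=1}^n z_{ij}(x)+\langle C,x\rangle,\qquad z_{ij}(x)=x_{ij}\sum_{k\ne i,\ l\ne j}p_{ik}d_{jl}x_{kl}. \tag{1}$$

We denote its optimal value by $\operatorname{opt}(C)$.

A linearization replaces the products in (1) by new variables and linear constraints. That of Adams and Johnson [3] has $\Theta(n^4)$ inequalities, while that of Xia and Yuan [18] has $\Theta(n^2)$. Huber and Riedl [9] showed that the larger one has the tighter relaxation, and they proposed cuts for the smaller one. This leaves open whether better cuts, or a different small linearization, can reach the bound of Adams and Johnson.

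Sec. 2 recalls the linearizations and the known comparisons. In Sec. 3 we prove that reaching any fixed positive fraction of this bound takes $\Omega(n^4)$ inequalities in the worst case, even if a large family of cuts is free of charge. Sec. 4 extends the result to linearizations of higher order.

**Remark 1 (Notation).** A *cell* is a pair $(i,j)\in[n]^2$, and we also denote cells by $e$ and $f$. A *line* is the set of cells in one row or in one column. The symbol $\mathbb E$ with a subscript denotes the uniform average over that variable.

**Remark 2 (Linear terms).** We allow a general matrix $C$, whereas [9] writes $c_{ij}=p_id_j$. The comparison of polyhedra in [9] does not involve the linear term, and neither does its strengthening in Cor. 1(c).

## 2 Linearizations of the QAP

### 2.1 The linearization of Adams and Johnson

Adams and Johnson introduce a variable $y_{ef}$ for the product $x_ex_f$ whenever $e$ and $f$ share no line. We also put $y_{ee}=x_e$, and $y_{ef}=0$ for distinct cells in a common line. The linear relaxation $LAJ(D,P)$ is then the polytope given by $x\in LX_n$ and

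$$y_{ef}=y_{fe}\ge0,\qquad \sum_{e\in\Lambda}y_{ef}=x_f\quad\text{for every line }\Lambda\text{ and every cell }f. \tag{2}$$

Adding the equations

$$z_{ij}=\sum_{k\ne i,\ l\ne j}p_{ik}d_{jl}\,y_{(i,j)(k,l)}$$

gives $LAJ(D,P)^+$. The minimum of $\sum_e z_e+\langle C,x\rangle$ over this polytope is denoted by $\operatorname{val}_{AJ}(C)$.

### 2.2 The linearization of Xia and Yuan

Let $D,P\ge0$, and let $l_{ij}$ and $u_{ij}$ be the minimum and maximum of $z_{ij}(x)$ over all $x\in X_n$ with $x_{ij}=1$. The relaxation $LXY(D,P)$ has the same objective function. It consists of $x\in LX_n$ and

$$z_{ij}\ge l_{ij}x_{ij},\qquad z_{ij}\ge\sum_{k\ne i,\ l\ne j}p_{ik}d_{jl}x_{kl}+u_{ij}(x_{ij}-1)\qquad(i,j\in[n]).$$

Huber and Riedl [9, Thms. 1 and 2] proved

$$\operatorname{Proj}_{x,z}\big(LAJ(D,P)^+\big)\subseteq LXY(D,P) \tag{3}$$

and gave a condition under which the inclusion is strict. Their $ab$-cuts are further valid inequalities, each containing a single $z$-variable.

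### 2.3 Further linearizations

Other linearizations with $O(n^2)$ constraints appear in [10, 20]. The most general comparison we know is due to Hof and Walter [8, Thm. 8]. They show that the bound of Adams and Johnson is at least that of any formulation in $(x,z)$ in which each constraint uses the $z$-variables of only one line. Neither this theorem nor (3) quantifies the difference, and neither covers formulations with other auxiliary variables.

In the opposite direction, Adams, Forrester and Glover [1] showed that a concise linearization can attain the bound of the first level of the reformulation-linearization technique (RLT) [17]. For the QAP, this level is the linearization of Adams and Johnson. Their construction uses an optimal dual solution of the large program, so it depends on the whole objective function, including $C$. Thm. 1 shows that this dependence cannot be avoided.

## 3 A comparison with all smaller linearizations

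We first specify the formulations to be compared and collect the tools. We then state the main result and prove it in three propositions.

### 3.1 Theory on linearizations and their size

Fix $D$ and $P$. A *linearization* is a finite system $L$ of linear equations and inequalities in $x$, $z$ and any further variables $w$, with the following property: for each $x\in X_n$ there is a vector $w(x)$ such that $(x,z(x),w(x))$ satisfies $L$. Its bound is

$$\operatorname{val}_L(C)=\inf\Big\{\sum_e z_e+\langle C,x\rangle:\ (x,z,w)\text{ satisfies }L\Big\}.$$

The system may depend on $D$ and $P$ in any way, but the same system is used for all $C$. A formulation without $z$-variables fits this definition after adding free variables $z$ and one equation, which sets $\sum_e z_e$ equal to its expression for the quadratic cost.

We call an inequality *narrow* if it contains no $w$-variable and the cells of its $z$-variables can be covered by at most $n/200$ lines. Its $x$-coefficients are unrestricted. All other inequalities are *wide*. We count only wide inequalities. Equations and variables are not counted.

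The inequalities that are valid for all points $(x,z(x))$ and use the $z$-variables of a given set of lines are implied by finitely many of them. A linearization may therefore be taken to imply all valid narrow inequalities. For $n\ge200$ these include the inequalities of Xia and Yuan, all $ab$-cuts, and all inequalities covered by the theorem of Hof and Walter.

We use three standard facts.

- **Duality.** If a linear program has finite minimum $v$, then its objective function minus $v$ equals a nonnegative combination of the slacks of its inequalities plus a linear combination of the residuals of its equations.
- **Sunflower lemma** [6]. Among more than $K!(R-1)^K$ distinct sets of size $K$ there are $R$ that form a *sunflower*. This means that they contain a common core and that their remaining parts are nonempty and pairwise disjoint.
- **Hoeffding's inequality** [7]. If $Z$ is the average of $R$ independent random variables with values in $[-1,1]$ and nonnegative means, then $\Pr[Z\le-\tau]\le \exp(-R\tau^2/2)$ for all $\tau>0$.

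Our argument builds on several known ideas. Deriving a nonnegative factorization from duality is due to Yannakakis [19], and testing it with signed weights is the hyperplane separation method (see [16], and [14] for recent applications). Weights obtained from locally consistent distributions occur in the lower bounds for constraint satisfaction problems in [5, 12]. Those general theorems lose a constant factor in the exponent, whereas we need the exact exponent. The use of sunflowers to separate cliques from colourings goes back to Razborov [15] and Alon and Boppana [4].

### 3.2 Comparison of $LAJ(D,P)$ and an arbitrary linearization

**Theorem 1.** *For every $n\ge200$ there are symmetric matrices $D,P\in\{0,1\}^{n\times n}$ with zero diagonal and a finite family $(C^s)_{s\in S}$ of nonnegative integer matrices with the following properties.*

1. *For all $s\in S$, $\operatorname{val}_{AJ}(C^s)=\operatorname{opt}(C^s)=1$.*
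2. *Every linearization $L$ for $D,P$ with $m$ wide inequalities satisfies*

$$\mathbb E_s\max\{0,\operatorname{val}_L(C^s)\}\le450\left(\frac m{n^4}\right)^{1/8}.$$

The instance encodes the fact that among four objects with three colours, two have the same colour. Prop. 1 shows that the four indices of the $y$-variables suffice to derive this fact. Prop. 2 gives a point of cost zero that satisfies all valid narrow inequalities. Prop. 3 bounds the effect of each wide inequality.

**The instance.** Put $N=\lfloor(n-2)/48\rfloor$. Since $n\ge200$,

$$N\ge \frac{n-49}{48}\ge\frac n{64},\qquad\text{and hence}\qquad \frac n{200}\le \frac N3. \tag{4}$$

A *label* is an element $\alpha=(h,\rho)$ of $A=[N]\times\mathbb Z_3$, and $h$ is its *block*. There are four *positions* $t\in[4]$, which we arrange in the two orders

$$H_1=(1,2,3,4),\qquad H_2=(3,1,4,2).$$

Every unordered pair of positions is consecutive in exactly one of these orders.

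We define a directed graph with vertex set $[n]$. For each $g\in\{1,2\}$ it has a *hub* $o_g$ and vertices $(g,t,\alpha)^-$ and $(g,t,\alpha)^+$ for all $t\in[4]$ and $\alpha\in A$. These are $48N+2$ vertices, and any remaining vertices are padding. The arcs are:

- a *label arc* $(g,t,\alpha)^-\to(g,t,\alpha)^+$ for all $g,t,\alpha$;
- a *link arc* $(g,t,\alpha)^+\to(g,t',\alpha')^-$ for all $\alpha,\alpha'$, whenever $t'$ directly follows $t$ in $H_g$;
- an arc $o_g\to(g,t,\alpha)^-$ if $t$ is first in $H_g$, and an arc $(g,t,\alpha)^+\to o_g$ if $t$ is last in $H_g$;
- a loop at every vertex other than the hubs.

A cell $(i,j)$ is *admissible* if $i\to j$ is an arc. For $a,b\in A^4$, let $x(a,b)\in X_n$ consist of the cycle through $o_1$ with label $a_t$ at position $t$, the cycle through $o_2$ with label $b_t$ at position $t$, and loops at all other vertices.

Set $p_{ik}=1$ if $\{i,k\}=\{(1,t,\alpha)^-,(2,t,\beta)^-\}$ for some position $t$ and labels $\alpha\ne\beta$. Set $d_{jl}=1$ if $j$ and $l$ are distinct vertices with superscript $+$. All other entries are 0. The only arcs leaving a vertex with superscript $-$ are its loop and its label arc. So for admissible cells $(i,j)$ and $(k,l)$,

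$$p_{ik}d_{jl}=1\iff\text{both are label arcs, with equal }t,\text{ different }g\text{ and different labels}. \tag{5}$$

In particular, $z(x(a,b))$ is nonzero only on the label arcs that $x(a,b)$ uses at positions $t$ with $a_t\ne b_t$.

Let $S=\mathbb Z_3^{[4]\times[N]}$. For $s\in S$, the label $(h,\rho)$ at position $t$ has the *colour*

$$\chi_t(h,\rho)=\rho+s_{t,h}\in\mathbb Z_3.$$

We suppress $s$ in this notation and write $\chi(a)=(\chi_t(a_t))_{t\in[4]}$. At a given position, each combination of a block and a colour belongs to exactly one label.

The matrix $C^s$ has entry 1 on each link arc whose two labels have the same colour, entry 0 on all other admissible cells, and entry $M$ on inadmissible cells. To choose $M$, let $\varphi(x)$ be the sum of $x$ over the inadmissible cells. Let $\gamma$ be the smallest positive value of $\varphi$ at a vertex of $LAJ(D,P)$, and put $M=\lceil1/\gamma\rceil$.

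For $\sigma\in\mathbb Z_3^4$, let $\kappa(\sigma)$ be the number of pairs $t<t'$ with $\sigma_t=\sigma_{t'}$. By construction,

$$z(x(a,a))=0,\qquad\langle C^s,x(a,a)\rangle=\kappa(\chi(a)). \tag{6}$$

**Proposition 1.** *For every $s\in S$, $\operatorname{val}_{AJ}(C^s)=\operatorname{opt}(C^s)=1$.*

*Proof.* Choosing $a$ with $\chi(a)=(0,0,1,2)$ in (6) gives $\operatorname{val}_{AJ}(C^s)\le\operatorname{opt}(C^s)\le1$. It remains to show that every vertex $(x,y)$ of $LAJ(D,P)$ has cost at least 1.

If $\varphi(x)>0$, the cost is at least $M\gamma\ge1$. So assume that $x$ vanishes on inadmissible cells. By (2) we have $0\le y_{ef}\le\min\{x_e,x_f\}$. Hence $y_{ef}$ vanishes unless both cells are admissible.

A *layer* of cycle $g$ is the set of its label arcs at one position, or the set of its link arcs between two consecutive positions. Fix a cell $f$. By (2), all line sums of the matrix $(y_{ef})_e$ equal $x_f$. After discarding the loops, this matrix therefore satisfies flow conservation at every vertex. The hubs have no loops, so each of them sends out flow $x_f$. Consequently every layer carries flow $x_f$. In the same way, $x$ itself puts flow 1 on every layer.

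It follows that $y$ is a probability distribution on $E\times F$ for every layer $E$ of cycle 1 and every layer $F$ of cycle 2, and that its two marginals are given by $x$. We read it as a joint distribution of random labels. We write $\alpha_t$ for the label at position $t$ of cycle 1 and $\beta_t$ for that of cycle 2. A label layer supplies one of these labels, and a link layer supplies two.

By flow conservation and the symmetry of $y$, summing out one label of a link layer gives the distribution for the label layer of the remaining position. Hence the law of $(\alpha_t,\beta_{t'})$ is the same in all of these distributions in which both labels occur.

Put $\varepsilon_t=\Pr[\alpha_t\ne\beta_t]$. For $t<t'$, let $\mu_{tt'}$ be the sum of $x$ over the link arcs of cost 1 between positions $t$ and $t'$. By (5), the cost of $(x,y)$ is

$$2\sum_t\varepsilon_t+\sum_{t<t'}\mu_{tt'}. \tag{7}$$

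The two middle link layers give a joint distribution of $(\alpha_2,\alpha_3,\beta_1,\beta_4)$, which has one label for each position. Let $\theta_{tt'}$ be the probability that its labels at positions $t$ and $t'$ have the same colour. There are only three colours, so $\sum_{t<t'}\theta_{tt'}\ge1$. Clearly $\theta_{23}=\mu_{23}$ and $\theta_{14}=\mu_{14}$.

The number $\theta_{12}$ depends only on the law of $(\alpha_2,\beta_1)$, so we may compute it in the distribution of $(\alpha_1,\alpha_2,\beta_1)$. There, the event $\chi_2(\alpha_2)=\chi_1(\beta_1)$ implies $\chi_2(\alpha_2)=\chi_1(\alpha_1)$ or $\alpha_1\ne\beta_1$. Thus

$$\theta_{12}\le\mu_{12}+\varepsilon_1.$$

The distributions of $(\alpha_3,\alpha_4,\beta_4)$, $(\alpha_3,\beta_3,\beta_1)$ and $(\alpha_2,\beta_4,\beta_2)$ give in the same way

$$\theta_{34}\le\mu_{34}+\varepsilon_4,\qquad\theta_{13}\le\mu_{13}+\varepsilon_3,\qquad\theta_{24}\le\mu_{24}+\varepsilon_2.$$

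Adding the six relations shows that (7) is at least 1. ∎

For the second part of the theorem we use the signed weights

$$\omega(\sigma)=\begin{cases}1&\text{if }\kappa(\sigma)=1,\\-1&\text{if }\kappa(\sigma)=2,\\0&\text{otherwise.}\end{cases}$$

For every position $t$ and all values of the other three entries,

$$\sum_{\sigma_t\in\mathbb Z_3}\omega(\sigma)=\begin{cases}3&\text{if the other three entries are distinct,}\\0&\text{otherwise.}\end{cases} \tag{8}$$

Indeed, the three values of $\kappa$ are $1,1,1$ if those entries are distinct, $1,2,3$ if exactly two agree, and $3,3,6$ if all agree.

By (8), the weights $\omega/18$ have total mass 1, and their marginal on any two positions is uniform on the pairs of distinct colours. This gives the first two of the identities

$$\mathbb E_\sigma\,\omega(\sigma)=\tfrac29,\qquad\mathbb E_\sigma\,\omega(\sigma)\kappa(\sigma)=0,\qquad\mathbb E_\sigma\,\kappa(\sigma)=2. \tag{9}$$

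The third holds because each of the six pairs agrees with probability $1/3$.

For fixed $s$ and uniform $a\in A^4$, the vector $\chi(a)$ is uniform and independent of the four blocks. Hence

$$x^s=\tfrac92\,\mathbb E_a\big[\omega(\chi(a))\,x(a,a)\big] \tag{10}$$

is an affine combination of permutation matrices.

**Proposition 2.** *For every $s\in S$, the point $(x,z)=(x^s,0)$ satisfies every narrow inequality that is valid for all $(x,z(x))$ with $x\in X_n$.*

*Proof.* Call a random pair $(a,b)\in A^4\times A^4$ *proper* if both of the following hold:

- for $t,t'$ consecutive in $H_1$, the pair $(a_t,a_{t'})$ is uniform on the pairs of labels with different colours;
- for $t,t'$ consecutive in $H_2$, the same is true of $(b_t,b_{t'})$.

The signed distribution in (10) has exactly these marginals on any two positions. Each entry of $x(a,b)$ is a function of two consecutive labels of one cycle. Therefore the expectation of $x(a,b)$ is $x^s$ for every proper pair.

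Fix a valid narrow inequality and a set of at most $n/200$ lines covering its $z$-variables. Mark a block $h$ if one of these lines is the row or column of a vertex whose label lies in block $h$. By (4), at most $N/3$ blocks are marked. Choose a bijection $\iota:[N]\to\{0,\dots,N-1\}$ that gives the marked blocks the smallest values. Draw $(h_1,\dots,h_4)\in[N]^4$ uniformly subject to

$$\iota(h_1)+\iota(h_2)+\iota(h_3)\equiv N-1\pmod N.$$

Any two of these blocks are independent and uniform. If $h_1,h_2,h_3$ were all marked, the left-hand side would lie between 0 and $N-3$, which is impossible. Let $t^*$ be the first position whose block is unmarked.

Give the other three positions three distinct colours, uniformly at random, and use these colours in both cycles. Then, separately for each $g$, give position $t^*$ in cycle $g$ a uniformly random colour that differs from the colours of its at most two neighbours in $H_g$. Together with the blocks $h_t$, which are used in both cycles, these colours determine $a$ and $b$.

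Consecutive positions in each cycle have different colours. Conditioned on the blocks, the distribution of the colours is invariant under all permutations of $\mathbb Z_3$. So each consecutive pair of colours is uniform on the six pairs of distinct colours, independently of the blocks. Thus $(a,b)$ is proper.

We have $a_t=b_t$ for $t\ne t^*$. Hence $z(x(a,b))$ is supported on at most two label arcs, all of whose endpoints have labels in the unmarked block $h_{t^*}$. These cells lie on none of the chosen lines, so their $z$-variables do not occur in the inequality. The inequality therefore holds at $(x(a,b),0)$. Taking expectations proves the claim. ∎

**Proposition 3.** *Let $L$ be a linearization with $m$ wide inequalities that contains the inequalities $x\ge0$ and $z\ge0$. For all $0<\delta\le1$,*

$$\tfrac29\,\mathbb E_s\operatorname{val}_L(C^s)\le2\delta+\frac{73728\,m}{\delta^7N^4}.$$

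*Proof.* Put $v_s=\operatorname{val}_L(C^s)$. We have $0\le v_s\le\operatorname{opt}(C^s)=1$, so duality applies. Let $G_\nu(a)\ge0$ be the slack of the $\nu$-th wide inequality at the feasible point $(x(a,a),0,w(x(a,a)))$. This slack does not depend on $s$. Evaluating the duality identity at this point and using (6) gives

$$\kappa(\chi(a))-v_s=\Gamma_s(x(a,a),0)+\sum_{\nu=1}^m\lambda_\nu(s)\,G_\nu(a)\qquad(s\in S,\ a\in A^4). \tag{11}$$

Here $\lambda_\nu(s)\ge0$, and the affine function $\Gamma_s(x,z)$ is a nonnegative combination of slacks of narrow inequalities.

Discard every $\nu$ for which $\lambda_\nu$ is identically zero. Rescale the remaining products so that $\max_s\lambda_\nu(s)=1$. All terms on the right of (11) are nonnegative, and the left side is at most 6. Choosing $s$ with $\lambda_\nu(s)=1$ therefore shows that $0\le G_\nu(a)\le6$ for all $a$.

Multiply (11) by $\omega(\chi(a))+\delta$ and average over $s$ and $a$. By (9), the left side becomes

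$$2\delta-\big(\tfrac29+\delta\big)\mathbb E_sv_s.$$

By (10) and Prop. 2, the first term on the right becomes

$$\tfrac29\,\mathbb E_s\Gamma_s(x^s,0)+\delta\,\mathbb E_{s,a}\Gamma_s(x(a,a),0)\ \ge\ 0.$$

For the other terms we use Lemma 1 below with $K=4$. Write $a_t=(h_t,\rho_t)$. For each fixed $\rho\in\mathbb Z_3^4$, the function $\psi(\sigma)=\omega(\sigma+\rho)$ satisfies the hypothesis of the lemma by (8). Averaging its conclusion over $\rho$ gives

$$\mathbb E_a\max\Big\{0,-\mathbb E_s\big[\lambda_\nu(s)(\omega(\chi(a))+\delta)\big]\Big\}\le\frac{12288}{\delta^7N^4}.$$

Since $0\le G_\nu\le6$, each product in (11) contributes at least $-73728\,\delta^{-7}N^{-4}$. Summing these contributions and using $v_s\ge0$ proves the claim. ∎

The estimate used in this proof is independent of $N$. This is why the lower bound has the full order $n^4$.

**Lemma 1.** *Let $K\ge2$, let $\Omega$ be a finite set, and let $s$ be uniform in $\Omega^{[K]\times[N]}$. Let $\psi:\Omega^K\to[-1,1]$ have a nonnegative sum over any one argument, for all values of the other arguments. Then for every function $\lambda(s)\in[0,1]$ and all $0<\delta\le1$,*

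$$\sum_{h\in[N]^K}\max\Big\{0,-\mathbb E_s\big[\lambda(s)\big(\psi(s_{1,h_1},\dots,s_{K,h_K})+\delta\big)\big]\Big\}\le\frac{B_K}{\delta^{2K-1}},$$

*where $B_K=4^{K-1}K\,K!\,(K-2)!$. In particular, $B_4=12288$.*

*Proof.* Write $\psi_h=\psi(s_{1,h_1},\dots,s_{K,h_K})$ and $\ell(h)=-\mathbb E_s[\lambda(s)(\psi_h+\delta)]$. Identify $h$ with the $K$-element set $\{(t,h_t):t\in[K]\}$.

Consider a sunflower of $R$ such sets, and let $Z$ be the average of $\psi_h$ over its members. Condition on the entries of $s$ indexed by the core. The $R$ variables $\psi_h$ are then independent. Each has a nonnegative mean, because at least one of its arguments is still uniform and independent of the others. Hoeffding's inequality gives $\Pr[Z\le-\tau]\le \exp(-R\tau^2/2)$ under this conditioning, and hence also without it.

Since $0\le\lambda\le1$, the average of $\ell$ over the sunflower is at most

$$\mathbb E_s\max\{0,-Z-\delta\}\le\int_\delta^\infty \exp(-R\tau^2/2)\,d\tau\le\frac{q^R}{R\delta},\qquad q=\exp(-\delta^2/2).$$

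So every sunflower with $R$ members contains an $h$ with $\ell(h)\le q^R/(R\delta)$.

Sort the values $\ell(h)$ in nonincreasing order. By the sunflower lemma, every value whose rank exceeds $K!(R-1)^K$ is at most $q^R/(R\delta)$. At most $K\,K!\,R^{K-1}$ ranks lie in the interval $(K!(R-1)^K,\ K!R^K]$. Therefore

$$\sum_h\max\{0,\ell(h)\}\le\frac{K\,K!}{\delta}\sum_{R\ge1}R^{K-2}q^R\le\frac{K\,K!}{\delta}\cdot\frac{(K-2)!}{(1-q)^{K-1}}.$$

The last step uses $R^{K-2}\le(K-2)!\binom{R+K-2}{K-2}$ and the binomial series. Finally, $1-q\ge\delta^2/4$. ∎

*Proof (Thm. 1).* The first statement is Prop. 1.

For the second, add the valid narrow inequalities $x\ge0$ and $z\ge0$ to $L$. This leaves $m$ unchanged. The new bound $v_s$ satisfies $\max\{0,\operatorname{val}_L(C^s)\}\le v_s\le1$.

If $m=0$, let $\delta\to0$ in Prop. 3. Otherwise put $\delta=4(m/N^4)^{1/8}$. If $\delta\le1$, then Prop. 3 gives

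$$\mathbb E_sv_s\le\tfrac92\big(2\delta+\tfrac98\delta\big)=\tfrac{225}4\left(\frac m{N^4}\right)^{1/8}.$$

If $\delta>1$, the same estimate follows from $v_s\le1$. Since $N\ge n/64$, the right-hand side is at most $450(m/n^4)^{1/8}$. ∎

We can now strengthen the strict form of (3). Let $Q=\operatorname{Proj}_{x,z}(LAJ(D,P)^+)$, and let $Q^\uparrow$ consist of all points obtained from $Q$ by increasing $z$. Comparing with $Q^\uparrow$ ensures that a difference is not merely due to missing upper bounds on $z$.

**Corollary 1.** *For the instances of Thm. 1, the following statements hold.*

*(a) The bound of $LXY(D,P)$ is 0 for every $C^s$. It remains 0 after adding all valid narrow inequalities, and in particular all $ab$-cuts.*

*(b) If a linearization has at most $n^{4-\eta}$ wide inequalities, then for some $s$ its bound is at most $450\,n^{-\eta/8}\operatorname{val}_{AJ}(C^s)$.*

*(c) If a linearization $L$ has fewer than $450^{-8}n^4$ wide inequalities, then $\operatorname{Proj}_{x,z}(L)\not\subseteq Q^\uparrow$. In particular, any inclusion $Q\subseteq\operatorname{Proj}_{x,z}(L)$ is strict.*

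*Proof.* In (a) we have $m=0$, and the bound is nonnegative because $x\ge0$ and $z_{ij}\ge l_{ij}x_{ij}\ge0$. For (b), choose an $s$ whose bound is at most the average. For (c), the inclusion $\operatorname{Proj}_{x,z}(L)\subseteq Q^\uparrow$ would give $\operatorname{val}_L(C^s)\ge1$ for all $s$, contrary to Thm. 1. ∎

**Remark 3.** Both thresholds in Thm. 1 are optimal up to constant factors. The system $LAJ(D,P)^+$ has fewer than $n^4$ wide inequalities and attains the bound 1. If narrow inequalities were allowed $n$ lines, they would describe the convex hull of all points $(x,z(x))$.

Cor. 1(c) cannot assert an inclusion for every $L$. The dominance theorem of Hof and Walter already fails for inequalities with two $z$-variables, as the following adaptation of a triangle inequality of Padberg [13] shows.

**Example 1 (A valid inequality with two cost variables that is violated on $Q$).** Let $n=6$, and let $P=D$ be the adjacency matrix of the triangle on $\{1,3,5\}$. The inequality

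$$z_{11}+z_{33}\ge x_{11}+x_{33}+x_{55}-1$$

is valid for all $(x,z(x))$. Indeed, its left side is at least 1 if two of the variables on the right equal 1, and it is 4 if all three do.

Let $x$ have entries $1/2$ on the three $2\times2$ diagonal blocks. Call a cell of these blocks *straight* if it is on the main diagonal and *crossed* otherwise. Put $y_{ef}=1/2$ for cells of the same kind in the same block and for cells of different kinds in different blocks. Put $y_{ef}=0$ otherwise. Each line contains one straight and one crossed cell of a single block, so (2) holds. At this point the left side of the inequality is 0 and the right side is $1/2$.

## 4 Linearizations of higher order

Level $r$ of the RLT has a variable $y_T\ge0$ for every set $T$ of at most $r+1$ cells. Its equations are $y_\emptyset=1$, $x_e=y_{\{e\}}$ and

$$\sum_{e\in\Lambda}y_{T\cup\{e\}}=y_T\qquad\text{for every line }\Lambda\text{ and all }|T|\le r.$$

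The variables $z$ are defined from the $y_{\{e,f\}}$ as in Sec. 2.1. Level 1 is the linearization of Adams and Johnson, and level 2 was studied in [2]. For fixed $r$ there are $O(n^{2r+2})$ inequalities, and this order is again necessary.

**Theorem 2.** *For every $r\ge1$ there are constants $c_r,c_r'>0$ such that the following holds for all sufficiently large $n$. There are symmetric matrices $D,P\in\{0,1\}^{n\times n}$ and a finite family of nonnegative integer matrices $C^s$ for which both the optimum and the bound of level $r$ equal 1. If all but $m$ inequalities of a linearization $L$ contain only $x$ and the $z$-variables of at most $c_rn$ lines, then*

$$\mathbb E_s\max\{0,\operatorname{val}_L(C^s)\}\le c_r'\left(\frac m{n^{2r+2}}\right)^{1/(4r+4)}.$$

*Proof.* Put $K=2r+2$. We use the positions $\mathbb Z_K$, the colours $\mathbb Z_{K-1}$ and the labels $A=[N]\times\mathbb Z_{K-1}$. The orders are the paths of Walecki's classical decomposition of the complete graph:

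$$H_g=(g,\ g+1,\ g-1,\ \dots,\ g+r,\ g-r,\ g+r+1),\qquad g=0,\dots,r.$$

The consecutive pairs of $H_g$ are the pairs with sum $2g$ or $2g+1$ modulo $K$. Thus every pair is consecutive in exactly one order. The middle pair of each order has the form $\{t,t+r+1\}$, so the $r+1$ middle pairs partition the positions. Let $g(t)$ be the index of the order whose middle pair contains $t$.

Build the graph of Sec. 3.2 with one hub for each order, taking $N$ maximal subject to $(r+1)(2K(K-1)N+1)\le n$. Set $p_{ik}=1$ for vertices with superscript $-$ that have equal $t$, different $g$ and different labels. Define $D$, $\chi$, $\kappa$ and $C^s$ as before, choosing $M$ from the vertices of the polytope of level $r$. Then (5) holds, and (6) holds for the permutation that uses $a\in A^K$ in every cycle. Choosing colours with exactly one equal pair shows that the optimum is at most 1.

*The bound of level $r$.* The variables $y_T$ do not increase when $T$ grows. As in Prop. 1, we may therefore assume that $y_T=0$ whenever $T$ contains an inadmissible cell. For $|T|\le r$, the matrix $(y_{T\cup\{e\}})_e$ satisfies flow conservation and carries flow $y_T$ on every layer. Consequently, any choice of one layer from each cycle gives a joint distribution of labels, and these distributions agree on the labels they share.

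Write $\alpha_t^g$ for the label at position $t$ of cycle $g$. With $\mu_{tt'}$ defined as before, the cost is

$$2\sum_t\sum_{g<g'}\Pr\big[\alpha_t^g\ne\alpha_t^{g'}\big]+\sum_{\{t,t'\}}\mu_{tt'}. \tag{12}$$

The middle layers give a joint distribution of the $K$ labels $\alpha_t^{g(t)}$. Let $\theta_{tt'}$ be the probability that those at positions $t$ and $t'$ have the same colour. There are $K-1$ colours, so $\sum_{\{t,t'\}}\theta_{tt'}\ge1$.

Let $t,t'$ be consecutive in $H_g$. If $g(t)=g(t')$, then they form the middle pair of $H_g$, so $g(t)=g$ and $\theta_{tt'}=\mu_{tt'}$. Otherwise, choose their link layer in cycle $g$. Also choose the label layer of $t$ in cycle $g(t)$ if $g(t)\ne g$, and likewise for $t'$. In both cases,

$$\theta_{tt'}\le\mu_{tt'}+\Pr\big[\alpha_t^g\ne\alpha_t^{g(t)}\big]+\Pr\big[\alpha_{t'}^g\ne\alpha_{t'}^{g(t')}\big].$$

A position has at most two neighbours in each order. Summing over all pairs therefore shows that (12) is at least 1.

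*The bound of $L$.* If $\sigma\in\mathbb Z_{K-1}^K$ omits exactly $j$ colours, put

$$\omega(\sigma)=\omega_j=(-1)^j\Big/\binom{K-2}j.$$

Fix all entries of $\sigma$ but one, and suppose that the fixed entries omit $j$ colours. If $j=0$, they are distinct and the sum of $\omega$ over the remaining entry is $K-1$. If $j\ge1$, this sum is $(K-1-j)\omega_j+j\omega_{j-1}=0$. This replaces (8). It follows that $\bar\omega=\mathbb E_\sigma\omega(\sigma)$ is positive and that the normalized weights have uniform marginals on pairs of distinct colours. In particular, $\mathbb E_\sigma\omega(\sigma)\kappa(\sigma)=0$. We also have $|\omega|\le1$ and $\mathbb E_\sigma\kappa(\sigma)=K/2$.

Define $x^s$ as in (10), with the factor $1/\bar\omega$. The proof of Prop. 2 applies to every set of at most $N/3$ lines. We impose the same congruence on three of the $K$ blocks and give the $K-1$ positions other than $t^*$ distinct colours. In each cycle, a colour for $t^*$ is available because $K-1\ge3$. We choose $c_r$ so that $c_rn\le N/3$ for all large $n$.

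After adding $x,z\ge0$ to $L$, the proof of Prop. 3 applies with $\binom K2$ in place of 6. Lemma 1 then gives

$$\bar\omega\,\mathbb E_sv_s\le\frac K2\,\delta+\binom K2\frac{B_K\,m}{\delta^{2K-1}N^K}\qquad(0<\delta\le1).$$

For $0<m\le N^K$, take $\delta=(m/N^K)^{1/(2K)}$. For $m=0$, let $\delta\to0$, and for $m>N^K$ use $v_s\le1$. Since $N=\Theta(n)$ for fixed $r$, the claim follows. ∎

## 5 Outlook

The gap between the linearizations of Xia and Yuan and of Adams and Johnson persists for every linearization with $o(n^4)$ inequalities. On our instances, each of them recovers on average a vanishing fraction of the bound of Adams and Johnson, even together with all valid narrow cuts. A cutting plane method in the variables $(x,z)$ that starts from $LXY(D,P)$ obtains a positive bound on these instances only by generating a cut whose cost variables cannot be covered by $n/200$ lines.

These are worst-case statements, and the constants are far too large to say anything about the number of wide inequalities needed for benchmark instances. We do not know the best exponent in place of $1/8$ in Thm. 1. It is also open whether $\Omega(n^4)$ inequalities are needed for random coefficient matrices, and whether the lower bound survives when the linear terms are replaced by the variable fixings of a Branch and Bound tree.
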